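\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{A Stochastic Subgradient Method with Near-Optimal Sample Complexity\\ for Distributionally Robust Learning with Lipschitz Losses}
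\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributionally robust learning in which the ambiguity set comes from the mean--semideviation risk measure. G\"urb\"uzbalaban, Ruszczy\'nski and Zhu proposed a stochastic subgradient method for this problem and gave an almost sure convergence theorem, without a rate, for generalized differentiable losses. We modify the method and obtain the same conclusions for arbitrary Lipschitz losses, with a sharper optimality condition and with the rate $\Oc(N^{-1/4}\log N)$ after $N$ samples. The underlying finite-sample bound is independent of the dimension: $\Ot(\delta^{-1}\eps^{-3}+r^{-2})$ samples give a residual of at most $\eps$, when subgradients are collected within distance $\delta$ and the mean loss has tolerance $r\ge\delta\eps$. The first term is the cost of the risk-neutral problem, and we prove that the second is necessary. For weakly convex losses, the same method makes the gradient of the Moreau envelope smaller than $\eps$ with $\Ot(\eps^{-4})$ samples. This improves the earlier bound $\Oc(\eps^{-6})$, and the exponent is optimal.
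\end{abstract}

\section{Introduction}

In statistical learning, one chooses a predictor $x$ from a set $X\subset\Rb^n$ to make the expected loss $\Eb_{D\sim\Pb}[\ell(x,D)]$ small. The law $\Pb$ of the data $D$ is accessible only through samples. If the predictor will be used on data with a somewhat different law, it is natural to solve instead
\begin{equation}\label{dro}
\min_{x\in X}\ \max_{\mathbb{Q}\in\mathcal{M}(\Pb)}\Eb_{D\sim\mathbb{Q}}[\ell(x,D)],
\end{equation}
where $\mathcal{M}(\Pb)$ is a set of plausible perturbations of $\Pb$. Most complexity results for \eqref{dro} require the loss to be convex \citep{levy} or smooth \citep{sinha,jin}. The loss of a ReLU network has neither property, and in general it is not even weakly convex. We ask how many samples robustness costs when the loss is only Lipschitz continuous.

\textbf{The mean--semideviation model.}
Following \citet{grz}, we fix $\varkappa\in(0,1]$ and let $\mathcal{M}(\Pb)$ consist of the measures whose densities with respect to $\Pb$ have the form $1+\xi-\Eb[\xi]$, with $0\le\xi\le\varkappa$. The inner maximum in \eqref{dro} is then the mean--semideviation risk of the loss \citep{or,rs}, and the problem becomes
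\begin{equation}\label{main}
\min_{x\in X}F(x),\qquad F(x)=f(x,h(x)),
\end{equation}
where
\[
h(x)=\Eb[\ell(x,D)],\qquad f(x,u)=h(x)+\varkappa\,\Eb\big[(\ell(x,D)-u)_+\big].
\]
The unknown mean $h(x)$ determines the position of a kink. A small error in its estimate $u$ can therefore cause a large error in a subgradient.

The single time-scale (STS) method of \citet{grz} tracks $h(x)$ by a linearized filter, building on \citet{grw} and \citet{rusz}. Their main theorem concerns a compact convex set $X$ and losses that are generalized differentiable in the sense of Norkin. It states that, almost surely, all accumulation points are stationary, the tracking error vanishes, and the objective values converge. The proof uses differential inclusions and gives no rate. \citet{zgr} later obtained a rate for smooth and for weakly convex losses. They need $\Oc(\eps^{-6})$ samples to make the gradient of the Moreau envelope smaller than $\eps$; their bound is written as $\Oc(\eps^{-3})$ for the squared norm. For related finite-sum compositions with weakly convex components, \citet{hzy} obtain $\Oc(\eps^{-6})$, and \citet{chen} obtain $\Ot(\eps^{-5})$ by smoothing the outer functions. For compositions of general Lipschitz functions, \citet{lll} give gradient-free methods whose bounds grow polynomially with the dimension.

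The risk-neutral problem is better understood. For weakly convex losses, $\Oc(\eps^{-4})$ samples suffice \citep{dd}. For Lipschitz losses, one looks for a convex combination of gradients, taken within distance $\delta$, whose norm is at most $\eps$ \citep{goldstein,zhang}. The online-to-nonconvex conversion of \citet{cmo} finds one with $\Oc(\delta^{-1}\eps^{-3})$ samples. This order is optimal \citep{cmo,kornowski}, and the conversion has been extended to convex constraints and regularizers by \citet{bk} and \citet{lty}. These results use unbiased subgradients, which are not available in \eqref{main}.

\textbf{Contributions.}
We construct a variant of the STS method that attains the risk-neutral rates for \eqref{main}, up to logarithms and an additive cost of estimating a mean.
\begin{itemize}
\item Theorem~\ref{t:finite} gives the dimension-free bound $\Ot(\delta^{-1}\eps^{-3}+r^{-2})$ for Lipschitz losses under second moment assumptions. Here $r\ge\delta\eps$ is the tolerance on the mean loss in the optimality condition. For weakly convex losses the bound becomes $\Ot(\eps^{-4})$ in the criterion of \citet{zgr}; see Corollary~\ref{c:rates}.
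\item Theorem~\ref{t:as} establishes the three almost sure conclusions of \citet{grz} without generalized differentiability, a Sard-type condition, or compactness. It adds a rate, and its optimality condition excludes spurious points that the earlier condition admits.
\item Proposition~\ref{p:lower} shows that the term $r^{-2}$, and the exponent $4$ in the weakly convex case, cannot be improved, even for linear losses in one dimension.
\end{itemize}
These results concern the modified method. We make no new claim about the original STS iteration.

The main idea is to stop trying to keep $u$ close to $h(x)$. We start with $u<h(x)$ and run short epochs. An epoch that finds descent moves $x$ and updates $u$ with a small downward bias, so the error $u-h(x)$ does not increase. An epoch that finds no descent certifies stationarity at the current value of $u$, and only then is $u$ raised. The error must eventually cross zero, and it can do so only at a certified point. Bisection locates the crossing with logarithmically many accurate estimates of $h$. We call this mechanism a ratchet.

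The epochs are assembled from known tools. The averaging step and the linearized update of $u$ come from the STS method, and the subgradient estimate is a smoothed form of the one in \citet{zgr}. Choosing steps by online gradient descent and sampling at a random point of each step are due to \citet{cmo}. The two successive projections in \eqref{yuS} and the final projection in \eqref{output} are taken from \citet{bk}. The terms serious and null are borrowed from bundle methods. Clipping and the median of means are standard devices for obtaining high-probability bounds from second moments.

\section{The single time-scale method with a ratchet}\label{s:method}

Let $B(x,\delta)$ be the closed Euclidean ball, and let $U=\{x:\dist(x,X)<1\}$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The set $X$ is nonempty, closed and convex, and $F^*=\inf_X F>-\infty$.
\item[(A2)] The loss is jointly measurable, $\ell(x,D)$ is integrable for every $x\in U$, and $\ell(\cdot,D)$ is Lipschitz on $U$ with an integrable constant $\bar L(D)$.
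\item[(A3)] $\Eb\|\nabla\ell(x,D)\|^2\le L^2$ for almost every $x\in U$, and $\Var[\ell(x,D)]\le\sigma^2$ for all $x\in X$.
\end{itemize}
By the theorems of Rademacher and Fubini, the gradient in (A3) exists almost surely for almost every $x$. The method requests gradients only at random points having a density. This is why we impose the gradient bound on a neighborhood of $X$; the width of the neighborhood is immaterial. The next assumption is used only where it is explicitly mentioned.
\begin{itemize}
\item[(A4)] The function $\ell(\cdot,D)+\frac{\bar\gamma(D)}{2}\|\cdot\|^2$ is convex on $U$, where $\bar\gamma(D)\ge0$ and $(1+\varkappa)\Eb[\bar\gamma(D)]\le\gamma$ for some $\gamma>0$.
\end{itemize}

The input consists of a point $x^0\in X$, the bounds $L$ and $\sigma$, and parameters
\begin{equation}\label{params}
\delta>0,\qquad 0<\eps\le L,\qquad r\ge\delta\eps,\qquad p\in(0,1).
\end{equation}
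We set
\[
\beta=\frac{\delta\eps}{100},\qquad c=\frac{4\eps}{5\delta},\qquad \Lambda_k=4+\log\frac{(k+1)^2}{p},\qquad \chi(a)=\min\Big(1,\frac{a_+}{\beta}\Big).
\]

\textbf{An epoch.}
An epoch starts from a pair $(x,u)\in X\times\Rb$ and has a confidence parameter $\Lambda\ge4$. Define
\[
T=\Big\lceil\frac{\Lambda L^2\delta^2}{\beta^2}\Big\rceil,\qquad \tau=\frac1T,\qquad \alpha=\frac{\delta}{L\sqrt T},\qquad \nu=\frac{\min(\delta,1)}{T},\qquad M=L\sqrt{\frac{2T}{\Lambda}},
\]
and let $\clip$ denote the projection on $B(0,M)$. Put $x_0=y_0=x$, $u_0=u$ and $S_0=0$. For $t=0,\dots,T-1$, draw independently $s_t$ uniform on $[0,1]$, $\zeta_t$ uniform on $B(0,1)$, and two samples $D_t,D_t'$. Compute
\begin{gather*}
d_t=\tau(y_t-x_t),\qquad x_{t+1}=x_t+d_t,\qquad w_t=x_t+s_td_t+\nu\zeta_t,\qquad \chi_t=\chi\big(\ell(w_t,D_t)-u_t\big),\\
\tilde g_t=\varkappa\chi_t\nabla\ell(w_t,D_t)+(1-\varkappa\chi_t)\nabla\ell(w_t,D_t'),\qquad \tilde J_t=\nabla\ell(w_t,D_t').
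\end{gather*}
With $\hat g_t=\clip(\tilde g_t)$ and $\hat J_t=\clip(\tilde J_t)$, update
\begin{equation}\label{yuS}
\begin{gathered}
y_{t+1}=\proj_{B(x,\delta)}\big(\proj_X(y_t-\alpha\hat g_t)\big),\\
u_{t+1}=u_t+\ip{\hat J_t}{d_t},\qquad S_{t+1}=S_t+\ip{\hat g_t}{d_t}.
\end{gathered}
\end{equation}
The outer projection moves a point of $X$ toward $x$. Hence all $y_t$ and $x_t$ belong to $Y=X\cap B(x,\delta)$. The sum $S_t$ estimates the change of $f$ since the start of the epoch.

The epoch is \emph{serious} if $S_t\le-40\beta$ for some $t\le T$. With the first such $t$, it returns
\begin{equation}\label{serious}
(x^+,u^+)=(x_t,\ u_t-10\beta).
\end{equation}
Otherwise the epoch is \emph{null}. It returns $(x^+,u^+)=(x,\ u+r/4)$ and stores the \emph{candidate} $(\hat x,\hat u)$, where
\begin{equation}\label{output}
\hat x=\proj_X(x-z/c),\qquad \hat u=u,\qquad z=\frac{\tau}{\theta}\sum_{t<T}(1-\tau)^t\hat g_t,\qquad \theta=1-(1-\tau)^T.
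\end{equation}

\textbf{The outer loop.}
The method occasionally estimates $h$ at a point of $X$ from fresh samples. The $i$th such estimate, $i=0,1,\dots$, is a median of $\lceil8\Lambda_i\rceil$ averages, each of $\lceil1+64\sigma^2/r^2\rceil$ loss values. To \emph{test} an index $k$, we compute an estimate $\tilde h$ of $h(x^k)$. We call $k$ \emph{high} if $u^k\ge\tilde h$, and \emph{low} otherwise.
\begin{enumerate}
\item Compute an estimate $\tilde h$ of $h(x^0)$ and set $u^0=\tilde h-r$.
\item For $k=0,1,\dots$, run epoch $k$ from $(x^k,u^k)$ with $\Lambda=\Lambda_k$, and call the returned pair $(x^{k+1},u^{k+1})$. Test the indices $1,2,4,\dots$ as they are reached. Stop at the first high one, denoted by $K$.
\item Let $k_1<\dots<k_m$ be the indices of the null epochs, and let $k_{m+1}=K$. Declare $k_1$ low. By bisection on this list, find $j$ such that $k_j$ is low and $k_{j+1}$ is high. Output the candidate of epoch $k_j$. If $m=0$, output $(x^0,u^0)$.
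\end{enumerate}
The bisection maintains a low left endpoint and a high right endpoint, so it does not need the labels to be monotone. Each sample is used at only one point.

\section{Convergence analysis}

We first describe the optimality conditions. Throughout, $\partial$ is the Clarke subdifferential and $N_X$ is the normal cone. \citet{grz} call $x$ stationary if $0\in G_F(x)+N_X(x)$, where
\[
G_F(x)=\conv\big\{g_x+g_uJ:\ (g_x,g_u)\in\partial f(x,h(x)),\ J\in\partial h(x)\big\}.
\]
We work with a smaller set. Fix a Borel set $U_0\subset U$ of full measure such that, at each $y\in U_0$, the gradient bound in (A3) holds and both $\ell(\cdot,D)$ and $(\ell(\cdot,D)-h(\cdot))_+$ are almost surely differentiable. Dominated convergence gives $\nabla h(y)=\Eb[\nabla\ell(y,D)]$ on $U_0$. For $y\in U_0$ and $u\in\Rb$, let
\[
\varGamma(y,u)=\nabla h(y)+\varkappa\,\Eb\big[\one_{\{\ell(y,D)>u\}}\big(\nabla\ell(y,D)-\nabla h(y)\big)\big].
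\]
This is the expected gradient under a measure in $\mathcal{M}(\Pb)$, and that measure is a worst-case one when $u=h(y)$. For $x\in X$, define
\begin{gather*}
G_{\delta,r}(x)=\overline{\conv}\big\{\varGamma(y,u):\ y\in U_0\cap B(x,\delta),\ |u-h(y)|\le r\big\},\qquad G_0(x)=\bigcap_{\delta,r>0}G_{\delta,r}(x),\\
\res_{\delta,r}(x)=\dist\big(0,\ G_{\delta,r}(x)+N_X(x)\big).
\end{gather*}

Under (A4), $F$ is a supremum of $\gamma$-weakly convex functions by \eqref{dro}, and is thus $\gamma$-weakly convex. In that case we also use the Moreau envelope
\[
\varphi(x)=\min_{y\in X}\big\{F(y)+\gamma\|y-x\|^2\big\}.
\]
We recall its standard properties (see, e.g., \citealp{dd}). If $\tilde x$ is the minimizer, then $\nabla\varphi(x)=2\gamma(x-\tilde x)\in\partial F(\tilde x)+N_X(\tilde x)$. Both $\varphi$ and $-\varphi$ are $2\gamma$-weakly convex, so $\nabla\varphi$ is $2\gamma$-Lipschitz.

The following identity replaces the chain rule along paths. Let $\psi$ be Lipschitz on $U$, let $x,x+d\in U$, and let $\nu>0$ be such that the $\nu$-neighborhood of the segment $[x,x+d]$ lies in $U$. By Fubini's theorem, for almost every $\zeta\in B(0,1)$ the function $\psi$ is differentiable at almost every point of the segment shifted by $\nu\zeta$. For these $\zeta$,
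\begin{equation}\label{segment}
\psi(x+d+\nu\zeta)-\psi(x+\nu\zeta)=\int_0^1\ip{\nabla\psi(x+sd+\nu\zeta)}{d}\,ds.
\end{equation}

We need three lemmas.

\begin{lemma}\label{l:basic}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[\rm(i)] $\Eb|\ell(x,D)-\ell(x',D)|\le L\|x-x'\|$ on $U$. The function $h$ is $L$-Lipschitz, $F$ and $f(\cdot,u)$ are $2L$-Lipschitz, and $f(x,\cdot)$ is nonincreasing and $\varkappa$-Lipschitz.
\item[\rm(ii)] For $y\in U_0$ we have $\|\varGamma(y,u)\|\le2L$, $\nabla F(y)=\varGamma(y,h(y))$, and
\begin{equation}\label{close}
\|\varGamma(y,u)-\nabla F(y)\|\le L\,\Pb\big\{|\ell(y,D)-h(y)|\le|u-h(y)|\big\}^{1/2}.
\end{equation}
\item[\rm(iii)] For $x\in X$ we have $\partial F(x)\subset G_0(x)\subset G_F(x)$. If $\Pb\{\ell(x,D)=h(x)\}=0$, then $G_0(x)=\partial F(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply \eqref{segment} to $\ell(\cdot,D)$, take absolute values, average over $\zeta$ and $D$, and let $\nu\downarrow0$. This proves the first inequality. The other claims follow from it, from the definition of $f$, and from the fact that the densities in $\mathcal M(\Pb)$ take values in $[0,2]$.

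(ii) The same bound on densities gives $\|\varGamma\|\le2L$. Put $\psi=\ell(\cdot,D)-h$. If $\psi$ and $\psi_+$ are differentiable at $y$ and $\psi(y)=0$, then $\nabla\psi_+(y)=0$, because $y$ minimizes $\psi_+$. Thus $\nabla\psi_+(y)=\one_{\{\psi(y)>0\}}\nabla\psi(y)$ almost surely, and dominated convergence gives the formula for $\nabla F$. The indicators in $\varGamma(y,u)$ and $\varGamma(y,h(y))$ differ only on the event in \eqref{close}. The Cauchy--Schwarz inequality now gives \eqref{close}.

(iii) The Clarke subdifferential is the convex hull of the limits of gradients taken along any set of full measure \citep[Thm.~2.5.1]{clarke}. With (ii), this proves the first inclusion.

For the second, let $H(y,u)=\{g_x+g_uJ: g\in\partial f(y,u),\ J\in\partial h(y)\}$. This multifunction is bounded and has a closed graph. If $y\in U_0$ and $u$ is not an atom of $\ell(y,D)$, then $f$ is differentiable at $(y,u)$, and
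\[
\varGamma(y,u)=\nabla_xf(y,u)+\nabla_uf(y,u)\nabla h(y)\in H(y,u).
\]
Since $\varGamma(y,\cdot)$ is right-continuous, $\varGamma(y,u)\in H(y,u)$ for all $u$. For any $\eta>0$, upper semicontinuity of $H$ at $(x,h(x))$ gives $G_{\delta,r}(x)\subset G_F(x)+B(0,\eta)$ for small $\delta$ and $r$. As $G_F(x)$ is compact, the second inclusion follows.

Finally, for the pairs $(y,u)$ that define $G_{\delta,r}(x)$, the probability in \eqref{close} is at most
\[
\Pb\big\{|\ell(x,D)-h(x)|\le r+(\bar L(D)+L)\delta\big\}.
\]
If there is no atom at $h(x)$, this tends to zero with $\delta$ and $r$. Upper semicontinuity of $\partial F$ then gives $G_0(x)\subset\partial F(x)$.
\end{proof}

The second inclusion in (iii) can be strict. Take $\varkappa=1$ and $\ell(x,D)=\max(x,3x)$ on $X=[-1,1]$. Then $F=h$ is strictly increasing and $G_0(0)=[1,3]$. However, $(2,-1)\in\partial f(0,0)$ and $2\in\partial h(0)$, so $0\in G_F(0)$.

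In what follows, $\Eb_t$ denotes conditional expectation given a $\sigma$-algebra $\Fc_t$. Within an epoch, $\Fc_t$ is generated by everything drawn before iteration $t$. In particular, $x_t,y_t,u_t,d_t$ and $x_{t+1}$ are $\Fc_t$-measurable.

\begin{lemma}\label{l:clip}
Let $\xi_t$, $0\le t<T$, be $\Fc_{t+1}$-measurable vectors with $\Eb_t\|\xi_t\|^2\le2L^2$, and let $\hat\xi_t=\clip(\xi_t)$. Let $A_t$ be $\Fc_t$-measurable matrices of operator norm at most $1$. Then
\begin{gather*}
\Pb\Big\{\max_{k\le T}\Big\|\sum_{t<k}A_t(\hat\xi_t-\Eb_t\xi_t)\Big\|>4L\sqrt{T\Lambda}\Big\}\le2\ee^{-\Lambda},\\
\Pb\Big\{\sum_{t<T}\|\hat\xi_t\|^2>6L^2T\Big\}\le\ee^{-\Lambda}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $V=\sqrt2L$, so that $M=V\sqrt{T/\Lambda}$. Since $(a-M)_+\le a^2/(4M)$,
\[
\sum_{t<T}\|\Eb_t(\hat\xi_t-\xi_t)\|\le\frac{TV^2}{4M}=\tfrac14V\sqrt{T\Lambda}.
\]
We use the Bernstein form of \citet[Thm.~3.4]{pinelis}. If a Hilbert space martingale starts at zero, has increments of norm at most $b$, and has conditional second moments of increments summing to at most $W$, then its maximal norm exceeds $a$ with probability at most $2\exp(-a^2/(2W+2ab/3))$. Apply this to the increments $A_t(\hat\xi_t-\Eb_t\hat\xi_t)$, with $b=2M$, $W=TV^2$ and $a=\frac52V\sqrt{T\Lambda}$. The probability is at most $2\exp(-\frac{75}{64}\Lambda)$. Since $\frac{11}{4}V<4L$, the first claim follows.

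The variables $Z_t=\|\hat\xi_t\|^2/M^2$ lie in $[0,1]$ and satisfy $\Eb_tZ_t\le\Lambda/T$. Hence $\Eb_t\ee^{Z_t}\le\exp((\ee-1)\Lambda/T)$. Markov's inequality gives $\Pb\{\sum_tZ_t>\ee\Lambda\}\le\ee^{-\Lambda}$, and $\ee\Lambda M^2<6L^2T$.
\end{proof}

The next lemma describes one epoch. It does not require the initial error $u-h(x)$ to be small.

\begin{lemma}\label{l:epoch}
Assume {\rm(A1)--(A3)}. Run an epoch from $(x,u)$, and let $e=u-h(x)$. With probability at least $1-12\ee^{-\Lambda}$, the following statements hold.
\begin{itemize}
\item[\rm(i)] If the epoch is serious, then
\[
f(x^+,u^+)\le f(x,u)-5\beta,\qquad e-20\beta\le u^+-h(x^+)\le e.
\]
\item[\rm(ii)] If the epoch is null, then $\|\hat x-x\|\le\delta$ and $\res_{2\delta,\,|e|+12\beta}(\hat x)\le\eps$.
\item[\rm(iii)] If the epoch is null and {\rm(A4)} holds, then $\|\nabla\varphi(\hat x)\|\le6\gamma\delta+4\varkappa|e|/\delta+3\eps$.
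\end{itemize}
\end{lemma}

\begin{proof}
Put $q=2\delta/T$, so that $\|d_t\|\le q$ and $\nu\le q/2$. The definition of $T$ and the inequalities $T\ge\Lambda\ge4$ give
\begin{equation}\label{scales}
L\delta\sqrt{\Lambda/T}\le\beta,\qquad \frac{L\delta}{\sqrt T}\le\frac\beta2,\qquad Lq\le\frac\beta2,\qquad TL^2q^2\le\beta^2,\qquad \frac35\le\theta\le\frac34.
\end{equation}
By induction, $\|x_t-x\|\le(1-(1-\tau)^t)\delta\le\frac34\delta$. Every possible value of $w_t$ therefore satisfies
\begin{equation}\label{w}
w_t\in U\cap B(x,\delta),\qquad L\|w_t-x_t\|\le\tfrac34\beta.
\end{equation}

\emph{Step 1: The good event.}
Given $\Fc_t$, the point $w_t$ has a density, so $w_t\in U_0$ almost surely. By convexity of the squared norm, $\Eb_t\|\tilde g_t\|^2\le2L^2$. Also $\Eb_t\|\tilde J_t\|^2\le L^2$. Write $g_t=\Eb_t\tilde g_t$ and $J_t=\Eb_t\tilde J_t$. As $\chi(a)=\beta^{-1}\int_0^\beta\one_{\{a>s\}}\,ds$, we have
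\begin{equation}\label{means}
J_t=\Eb_t\nabla h(w_t),\qquad g_t=\Eb_t\bar\varGamma(w_t,u_t),\qquad\text{where}\quad \bar\varGamma(w,u')=\frac1\beta\int_0^\beta\varGamma(w,u'+s)\,ds.
\end{equation}
Let $\pi(w,u')=\Eb[\chi(\ell(w,D)-u')]\in[0,1]$. This function is $1/\beta$-Lipschitz in $u'$ and, by Lemma~\ref{l:basic}(i), $L/\beta$-Lipschitz in $w$. Let $\pi_t=\Eb_\zeta\pi(x_{t+1}+\nu\zeta,u_t)$, with $\zeta$ uniform on $B(0,1)$. This number is $\Fc_t$-measurable. Finally, fix a minimizer $v^*$ of $F$ on $Y$.

We apply the first bound of Lemma~\ref{l:clip} five times and the second bound twice. In view of \eqref{scales}, with probability at least $1-12\ee^{-\Lambda}$ we have, for all $k\le T$,
\begin{gather}
\Big|\sum_{t<k}\ip{\hat J_t-J_t}{d_t}\Big|\le8\beta,\quad
\Big|\sum_{t<k}\pi_t\ip{\hat J_t-J_t}{d_t}\Big|\le8\beta,\quad
\Big|\sum_{t<k}\ip{\hat g_t-g_t}{d_t}\Big|\le8\beta,\label{E1}\\
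\Big\|\tau\sum_{t<T}(1-\tau)^t(\hat g_t-g_t)\Big\|\le\frac{4\beta}{\delta},\qquad
\Big|\tau\sum_{t<T}\ip{\hat g_t-g_t}{v^*-x_t}\Big|\le8\beta,\label{E2}\\
\sum_{t<T}\|\hat g_t\|^2\le6L^2T,\qquad \sum_{t<T}\|\hat J_t\|^2\le6L^2T.\label{E3}
\end{gather}
We prove (i)--(iii) on this event.

\emph{Step 2: Descent along an epoch.}
Define
\begin{gather*}
f_\beta(w,u')=\frac1\beta\int_0^\beta f(w,u'+s)\,ds,\\
\bar f(w,u')=\Eb_\zeta f_\beta(w+\nu\zeta,u'),\qquad \bar h(w)=\Eb_\zeta h(w+\nu\zeta).
\end{gather*}
For $w\in X$ we have $|\bar h-h|\le L\nu\le\beta/4$ and $|\bar f-f|\le2L\nu+\beta/2\le\beta$. By \eqref{segment}, $\ip{J_t}{d_t}=\bar h(x_{t+1})-\bar h(x_t)$. The first bound in \eqref{E1} thus shows that the errors $e_t=u_t-h(x_t)$ satisfy
\begin{equation}\label{track}
|e_t-e|\le10\beta,\qquad 0\le t\le T.
\end{equation}

For $w\in U_0$, differentiation under the expectation gives
\[
\bar\varGamma(w,u')=\nabla_xf_\beta(w,u')-\varkappa\pi(w,u')\nabla h(w).
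\]
Moreover, $|\pi(w_t,u_t)-\pi_t|\le L(q+2\nu)/\beta\le2Lq/\beta$. Applying \eqref{segment} to $f_\beta(\cdot,u_t)$, we obtain
\[
\ip{g_t}{d_t}=\bar f(x_{t+1},u_t)-\bar f(x_t,u_t)-\varkappa\pi_t\ip{J_t}{d_t}+\omega_t,\qquad |\omega_t|\le\frac{2L^2q^2}{\beta}.
\]
The derivative of $\bar f(x_{t+1},\cdot)$ is $1/\beta$-Lipschitz and equals $-\varkappa\pi_t$ at $u_t$. Hence
\[
\bar f(x_{t+1},u_{t+1})-\bar f(x_{t+1},u_t)=-\varkappa\pi_t\ip{\hat J_t}{d_t}+\omega_t',\qquad |\omega_t'|\le\frac{q^2\|\hat J_t\|^2}{2\beta}.
\]
Together, these two relations give
\[
\bar f(x_{t+1},u_{t+1})-\bar f(x_t,u_t)-\ip{\hat g_t}{d_t}
=-\ip{\hat g_t-g_t}{d_t}-\varkappa\pi_t\ip{\hat J_t-J_t}{d_t}-\omega_t+\omega_t'.
\]
By \eqref{scales}, \eqref{E1} and \eqref{E3}, the partial sums of the four terms on the right are bounded in absolute value by $8\beta$, $8\beta$, $2\beta$ and $3\beta$. Replacing $\bar f$ by $f$ costs at most $2\beta$. In particular,
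\begin{equation}\label{value}
|f(x_t,u_t)-f(x,u)-S_t|\le25\beta,\qquad 0\le t\le T.
\end{equation}
In a serious epoch, the shift in \eqref{serious} increases $f$ by at most $10\beta$. The total change of $f$ is at most $(-40+25+10)\beta$. With \eqref{track}, this proves (i).

\emph{Step 3: Stationarity in a null epoch.}
We use the dynamic regret argument of \citet{zinkevich}. Let $v_0,\dots,v_T\in Y$ be any points with $\sum_t\|v_{t+1}-v_t\|\le2\delta$. Neither projection in \eqref{yuS} increases the distance to a point of $Y$, and $Y$ has diameter at most $2\delta$. Therefore
\[
2\alpha\ip{\hat g_t}{y_t-v_t}\le\|y_t-v_t\|^2-\|y_{t+1}-v_{t+1}\|^2+4\delta\|v_{t+1}-v_t\|+\alpha^2\|\hat g_t\|^2.
\]
We sum over $t$ and use $\|y_0-v_0\|\le\delta$ and \eqref{E3}:
\[
\tau\sum_{t<T}\ip{\hat g_t}{y_t-v_t}\le\tau\Big(\frac{9\delta^2}{2\alpha}+3\alpha L^2T\Big)=\frac{15L\delta}{2\sqrt T}\le4\beta.
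\]
In a null epoch, $S_T=\tau\sum_t\ip{\hat g_t}{y_t-x_t}>-40\beta$. Consequently,
\begin{equation}\label{regret}
\tau\sum_{t<T}\ip{\hat g_t}{v_t-x_t}\ge-44\beta.
\end{equation}

Given $v\in Y$, take $v_0=v$ and $v_{t+1}=v_t+\tau(y_t-v_t)$. This sequence is admissible, and $v_t-x_t=(1-\tau)^t(v-x)$. Thus \eqref{regret} yields
\begin{equation}\label{gap}
\ip{z}{x-v}\le44\beta/\theta\le80\beta=c\delta^2\qquad\text{for all }v\in Y.
\end{equation}
The projection in \eqref{output} satisfies $-z-c(\hat x-x)\in N_X(\hat x)$, whence $\ip{z}{x-\hat x}\ge c\|\hat x-x\|^2$. If $\|\hat x-x\|>\delta$, the point of the segment $[x,\hat x]$ at distance $\delta$ from $x$ would violate \eqref{gap}. So $\|\hat x-x\|\le\delta$, and $\dist(0,z+N_X(\hat x))\le c\delta=\frac45\eps$.

Let $\bar z=\frac\tau\theta\sum_t(1-\tau)^tg_t$, a convex combination of the $g_t$. By \eqref{E2}, $\|z-\bar z\|\le7\beta/\delta<\eps/5$. By \eqref{w} and \eqref{track}, we have $|u_t+s-h(w)|\le|e|+12\beta$ for every $s\in[0,\beta]$ and every $w$ in the conditional support of $w_t$. It follows from \eqref{means} that each $g_t$, and hence $\bar z$, belongs to
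\[
G_{\delta,|e|+12\beta}(x)\subset G_{2\delta,|e|+12\beta}(\hat x).
\]
This proves (ii).

\emph{Step 4: Weakly convex losses.}
For $w\in U_0$, the function $\mu=1+\varkappa\chi(\ell(w,D)-u_t)-\varkappa\pi(w,u_t)$ is the density of a measure in $\mathcal M(\Pb)$, and $\Eb[\mu\nabla\ell(w,D)]=\bar\varGamma(w,u_t)$. Here the expectation is over $D$ only. By (A4),
\[
F(v^*)\ge\Eb[\mu\,\ell(v^*,D)]\ge\Eb[\mu\,\ell(w,D)]+\ip{\bar\varGamma(w,u_t)}{v^*-w}-\frac\gamma2\|v^*-w\|^2.
\]
Since $a\chi(a)\ge a_+-\beta/4$,
\begin{align*}
\Eb[\mu\,\ell(w,D)]&=h(w)+\varkappa\,\Eb\big[(\ell(w,D)-u_t)\chi(\ell(w,D)-u_t)\big]+\varkappa\pi(w,u_t)(u_t-h(w))\\
&\ge f(w,u_t)-\beta/4-\varkappa|u_t-h(w)|.
\end{align*}
Take $w=w_t$. By \eqref{w} and Lemma~\ref{l:basic}, replacing $w_t$ by $x_t$ in $f$, in $h$, and in the second argument of the inner product costs at most $5L\|w_t-x_t\|\le15\beta/4$. Also $\|v^*-w_t\|\le2\delta$. These bounds do not use the good event, so we may apply $\Eb_t$ and obtain
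\begin{equation}\label{minorant}
F(v^*)\ge f(x_t,u_t)+\ip{g_t}{v^*-x_t}-\varkappa|e_t|-4\beta-2\gamma\delta^2.
\end{equation}

In a null epoch, \eqref{value} gives $f(x_t,u_t)\ge F(x)-\varkappa|e|-65\beta$. Inequality \eqref{regret} with $v_t\equiv v^*$, together with \eqref{E2}, gives $\tau\sum_t\ip{g_t}{v^*-x_t}\ge-52\beta$. Averaging \eqref{minorant} over $t$ and using \eqref{track}, we conclude that
\begin{equation}\label{localmin}
F(x)-\min_YF\le2\varkappa|e|+131\beta+2\gamma\delta^2.
\end{equation}

Let $\tilde x$ be the minimizer defining $\varphi(x)$, and let $\varrho=\|\tilde x-x\|$. The function $Q=F+\frac\gamma2\|\cdot-x\|^2$ is convex. The objective defining $\varphi(x)$ is $\gamma$-strongly convex, which gives $Q(\tilde x)\le F(x)-\gamma\varrho^2$. If $\varrho>\delta$, the point $v=x+(\delta/\varrho)(\tilde x-x)\in Y$ satisfies $F(v)\le Q(v)\le F(x)-\gamma\varrho\delta$. Then \eqref{localmin} implies
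\[
\|\nabla\varphi(x)\|=2\gamma\varrho\le4\gamma\delta+\frac{4\varkappa|e|+262\beta}{\delta}.
\]
This bound is trivially true if $\varrho\le\delta$. Passing from $x$ to $\hat x$ adds at most $2\gamma\delta$, and (iii) follows.
\end{proof}

We can now analyze the outer loop.

\begin{theorem}\label{t:finite}
Assume {\rm(A1)--(A3)} and \eqref{params}. Let
\[
\Delta=F(x^0)-F^*,\qquad K^*=6+\frac{54(\Delta+\varkappa r)}{\delta\eps},\qquad \Lambda^*=\log\frac{K^*}{p}.
\]
With probability at least $1-p$, the method stops after at most
\begin{equation}\label{samples}
C\Big[\Big(1+\frac{\Delta+\varkappa r}{\delta\eps}\Big)\frac{L^2}{\eps^2}\,\Lambda^*+\Big(1+\frac{\sigma^2}{r^2}\Big)(\Lambda^*)^2\Big]
\end{equation}
samples, where $C$ is an absolute constant, and its output satisfies
\begin{equation}\label{concl}
\res_{2\delta,r}(\hat x)\le\eps,\qquad |\hat u-h(\hat x)|\le r+L\delta,\qquad F(\hat x)\le F(x^0)+2r+2L\delta.
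\end{equation}
If {\rm(A4)} holds, then on the same event
\begin{equation}\label{moreau}
\|\nabla\varphi(\hat x)\|\le6\gamma\delta+2\varkappa r/\delta+3\eps.
\end{equation}
\end{theorem}

\begin{proof}
Write $e^k=u^k-h(x^k)$. The proof has three steps.

\emph{Step 1: Monotonicity.}
By Chebyshev's inequality, each average in the $i$th estimate of $h$ has an error larger than $r/4$ with conditional probability at most $1/4$. By Hoeffding's inequality, the median has such an error with conditional probability at most $\ee^{-\Lambda_i}$. We apply Lemma~\ref{l:epoch} to each epoch, conditionally on the past. Since $13\sum_{k\ge0}\ee^{-\Lambda_k}\le p$, with probability at least $1-p$ all estimates have error at most $r/4$ and all epochs satisfy the conclusions of the lemma. We work on this event. Then
\begin{equation}\label{labels}
-\tfrac54r\le e^0\le-\tfrac34r,\qquad k\text{ tested low}\Rightarrow e^k\le\tfrac14r,\qquad k\text{ tested high}\Rightarrow e^k\ge-\tfrac14r.
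\end{equation}
A serious epoch decreases $f(x^k,u^k)$ by at least $5\beta$ and changes $e^k$ by an amount in $[-20\beta,0]$. A null epoch increases $e^k$ by exactly $r/4$. It does not increase $f(x^k,u^k)$, because $f$ is nonincreasing in $u$.

\emph{Step 2: Termination.}
Suppose $e^k\le r/4$, and that $k'$ of the first $k$ epochs are serious and $k''$ are null. By Lemma~\ref{l:basic}(i),
\begin{equation}\label{sandwich}
F(x^k)-\tfrac14\varkappa r\le f(x^k,u^k)\le f(x^0,u^0)-5\beta k'\le F(x^0)+\tfrac54\varkappa r-5\beta k'.
\end{equation}
Hence $k'\le20(\Delta+\frac32\varkappa r)/(\delta\eps)$. Since $20\beta\le r/5$, we also have
\[
\tfrac14rk''\le e^k-e^0+20\beta k'\le\tfrac32r+\tfrac15rk'.
\]
Thus $k=k'+k''\le6+\frac95k'\le K^*$. By \eqref{labels}, every tested index above $K^*$ is high, and so $K\le2K^*$.

Each of the $K$ epochs uses $\Oc(\Lambda^*L^2/\eps^2)$ samples. The initialization, the stopping tests and the bisection require $\Oc(\log K^*)$ estimates of $h$ in total. Each of these uses $\Oc((1+\sigma^2/r^2)\Lambda^*)$ samples. This proves \eqref{samples}.

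\emph{Step 3: The crossing point.}
We have $e^K\ge-r/4>e^0$, and only null epochs increase the error. Hence $m\ge1$. Moreover, $e^{k_1}\le e^0\le r/4$, so the index declared low obeys the same bound as those tested low.

Consider the pair found by bisection. Among the epochs $k_j,\dots,k_{j+1}-1$, only the first is null. Therefore
\[
-\tfrac14r\le e^{k_{j+1}}\le e^{k_j}+\tfrac14r,\qquad e^{k_j}\le\tfrac14r.
\]
It follows that $|e^{k_j}|\le r/2$ and $|e^{k_j}|+12\beta\le r$. Parts (ii) and (iii) of Lemma~\ref{l:epoch} give the first inequality in \eqref{concl} and the bound \eqref{moreau}. The remaining inequalities follow from $\|\hat x-x^{k_j}\|\le\delta$, Lemma~\ref{l:basic}(i), and \eqref{sandwich} with $k=k_j$.
\end{proof}

For fixed $\Delta$, $L$ and $\sigma$, and for $\delta\eps\le r\le1$, the bound \eqref{samples} is $\Ot(\delta^{-1}\eps^{-3}+r^{-2})$. In the following two cases the tolerance $r$ disappears from the conclusion. Let $\partial_\delta F(x)$ denote the Goldstein subdifferential, that is, the closed convex hull of the sets $\partial F(y)$ with $y\in U\cap B(x,\delta)$.

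\begin{corollary}\label{c:rates}
Assume {\rm(A1)--(A3)} and $0<\eps\le L$. Each of the following holds with probability at least $1-p$, for a suitable choice of the parameters.
\begin{itemize}
\item[\rm(i)] Under {\rm(A4)}, the output satisfies $\|\nabla\varphi(\hat x)\|\le11\eps$, and the number of samples is
\[
\Ot\Big(\frac{\gamma\Delta L^2+\varkappa^2\gamma^2\sigma^2}{\eps^4}+\frac{L^2}{\eps^2}\Big).
\]
\item[\rm(ii)] Suppose $\Pb\{|\ell(y,D)-h(y)|\le s\}\le As$ for all $y\in U$ and $s>0$, as is the case when the losses have uniformly bounded densities. Given $\delta>0$, the output satisfies $\dist(0,\partial_{2\delta}F(\hat x)+N_X(\hat x))\le2\eps$. For fixed $A,\Delta,L,\sigma$, the number of samples is $\Ot(\delta^{-1}\eps^{-3}+\eps^{-4})$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $\delta=\eps/\gamma$ and $r=\delta\eps/\varkappa$ in Theorem~\ref{t:finite}. For (ii), take $r=\eps^2/(AL^2)$ and run the method with the radius $\delta'=\min(\delta,r/\eps)$. By \eqref{close}, $G_{2\delta',r}(\hat x)\subset\partial_{2\delta}F(\hat x)+B(0,\eps)$.
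\end{proof}

To obtain almost sure convergence, we run the method in rounds $j=1,2,\dots$, starting from any $(\hat x^0,\hat u^0)\in X\times\Rb$. Round $j$ starts at $\hat x^{j-1}$ and uses
\[
\delta=\eps=p=\eps_j:=2^{-j},\qquad r=\eps_j^2,
\]
with the number $j$ in place of both $L$ and $\sigma$. Its output is $(\hat x^j,\hat u^j)$. If the round requests more than $32^j$ samples, we abort it and keep the previous pair. This procedure needs no knowledge of $L$, $\sigma$, $\gamma$ or $F^*$.

\begin{theorem}\label{t:as}
Assume {\rm(A1)--(A3)}. With probability one, the following statements hold.
\begin{itemize}
\item[\rm(i)] Every accumulation point $x^*$ of $\{\hat x^j\}$ satisfies $0\in G_0(x^*)+N_X(x^*)$, and hence also $0\in G_F(x^*)+N_X(x^*)$.
\item[\rm(ii)] We have $\hat u^j-h(\hat x^j)\to0$, and the sequence $\{F(\hat x^j)\}$ converges.
\item[\rm(iii)] For all large $j$, $\res_{2\eps_j,\eps_j^2}(\hat x^j)\le\eps_j$. Under {\rm(A4)}, also $\|\nabla\varphi(\hat x^j)\|\le(6\gamma+5)\eps_j$. If $j(N)$ is the last round finished within $N$ samples, then $\eps_{j(N)}=\Oc(N^{-1/4}\log N)$, with a constant that may depend on the trajectory.
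\end{itemize}
\end{theorem}

\begin{proof}
For $j\ge\max(L,\sigma)$, Theorem~\ref{t:finite} applies, conditionally on the past, to round $j$ run without its sample limit. Its conclusions fail with probability at most $2^{-j}$. By the Borel--Cantelli lemma, they almost surely hold for all large $j$. Fix such a trajectory.

Whether or not a late round is aborted, $F(\hat x^j)\le F(\hat x^{j-1})+(2+2j)2^{-j}$. These increments are summable and $F\ge F^*$, so $\{F(\hat x^j)\}$ converges. In particular, the initial gaps of the rounds are bounded. By \eqref{samples}, round $j$ needs $\Oc(j^416^j)$ samples. Only finitely many rounds are therefore aborted. Now \eqref{concl} and \eqref{moreau} give the rest of (ii) and the two inequalities in (iii).

The first $j$ rounds use $\Oc(j^416^j)$ samples in total. Hence $N=\Oc(j(N)^416^{j(N)})$, that is, $\eps_{j(N)}=\Oc(j(N)N^{-1/4})$. This gives the stated rate if $j(N)\le\log_2N$. Otherwise $\eps_{j(N)}\le1/N$, and the rate holds as well.

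Finally, let $\hat x^j\to x^*$ along a subsequence. Choose $g^j\in G_{2\eps_j,\eps_j^2}(\hat x^j)$ and $n^j\in N_X(\hat x^j)$ with $g^j+n^j\to0$. Since $\|g^j\|\le2L$, we may assume that $g^j\to g$. The normal cone mapping has a closed graph, so $-g\in N_X(x^*)$. For fixed $\delta,r>0$, the set $G_{2\eps_j,\eps_j^2}(\hat x^j)$ lies in the closed set $G_{\delta,r}(x^*)$ for all large $j$ in the subsequence. Thus $g\in G_0(x^*)$, and Lemma~\ref{l:basic}(iii) completes the proof.
\end{proof}

By Lemma~\ref{l:basic}(iii), an accumulation point at which the loss has no atom at its mean is Clarke stationary for \eqref{main}.

\section{Lower bounds}

The term $\Delta L^2\delta^{-1}\eps^{-3}$ in \eqref{samples} is present without robustness. If $\ell$ does not depend on $D$ and $X=\Rb^n$, then $F=\ell$, and $\res_{\delta,r}(x)\le\eps$ implies $\dist(0,\partial_\delta F(x))\le\eps$. \citet[Thm.~3.1]{kornowski} shows that zero-respecting first-order methods need $\Omega(\Delta L^2\delta^{-1}\eps^{-3})$ queries for this task in high dimension, provided $\eps$ is at most a small constant times $\min(L,\delta L^2/\Delta,\Delta/\delta)$. We show that the other term is also needed. The proof is a standard two-point testing argument, and it allows unlimited computation with each sample.

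\begin{proposition}\label{p:lower}
Let $\delta,\eps,r>0$, and put $a=16\eps/\varkappa$, $b=2(a\delta+r)$ and $\gamma=\eps/\delta$. Suppose $a\le L$ and $b\le\sigma/4$. There are an interval $X\ni0$, a loss affine in $x$, and two data distributions satisfying {\rm(A1)--(A4)} and $F(0)-F^*\le b$, with the following property. Suppose that under each of the two distributions, with probability at least $2/3$, a procedure draws at most $N$ samples and returns $x\in X$ with $\res_{\delta,r}(x)\le\eps$ or $|\varphi'(x)|\le\eps$. Then
\[
N\ge\frac{\sigma^2}{36b^2}=\frac{\sigma^2}{144\,(r+16\delta\eps/\varkappa)^2}.
\]
\end{proposition}

\begin{proof}
Let $X=[-2b/a,2b/a]$ and $\eta=2b/\sigma\le1/2$. For $\omega=\pm1$, define the law $\Pb_\omega$ by
\[
\ell(x,D)=\begin{cases}ax&\text{with probability }1/2,\\ -ax+\sigma&\text{with probability }(1+\omega\eta)/4,\\ -ax-\sigma&\text{with probability }(1-\omega\eta)/4.\end{cases}
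\]
Then $h\equiv\omega b$. On $X$ we have $\Eb[\ell^2]=a^2x^2+\sigma^2/2-2\omega abx\le8b^2+\sigma^2/2\le\sigma^2$. Thus (A1)--(A4) hold.

Let $x\in X$, $|y-x|\le\delta$ and $|u-\omega b|\le r$. Then $|ay|+|u|\le\frac72b<\sigma$, and therefore
\[
\varGamma(y,u)=\begin{cases}\varkappa a(1-\omega\eta)/4\ \ge\ 2\eps&\text{if }ay>u,\\ -\varkappa a(1+\omega\eta)/4\ \le\ -2\eps&\text{if }ay\le u.\end{cases}
\]
These two numbers are also the slopes of $F$ on the two sides of its minimizer $x_\omega=\omega b/a$. In particular, $F(0)-F^*\le b$.

If $|ax-\omega b|>a\delta+r=b/2$, then $G_{\delta,r}(x)$ consists of the one slope that has the sign of $x-x_\omega$. The nonzero elements of $N_X(x)$ have the same sign, so $\res_{\delta,r}(x)\ge2\eps$. Hence $\res_{\delta,r}(x)\le\eps$ implies $|ax-\omega b|\le b/2$. Likewise, $|\varphi'(x)|\le\eps$ forces the proximal point of $x$ to be $x_\omega$, and then $|x-x_\omega|\le\eps/(2\gamma)\le\delta$. In either case $x$ has the sign of $\omega$.

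The event that the procedure returns a positive number using at most $N$ samples thus has probability at least $2/3$ under $\Pb_1$ and at most $1/3$ under $\Pb_{-1}$. The Kullback--Leibler divergence between the two laws is $\frac\eta2\log\frac{1+\eta}{1-\eta}\le2\eta^2$. Pinsker's inequality for $N$ samples gives $1/3\le\eta\sqrt N$, which is the claim.
\end{proof}

For fixed $\varkappa$ and $r\ge\delta\eps$, this lower bound is $\Omega(\sigma^2/r^2)$ and matches the second term of \eqref{samples} up to logarithms. For $\delta=\eps/\gamma$ and $r=\delta\eps/\varkappa$, it is $\Omega(\varkappa^2\gamma^2\sigma^2\eps^{-4})$ and matches the corresponding term of Corollary~\ref{c:rates}(i). We have not determined whether the logarithmic factors are necessary. We also leave open whether the conclusion of Corollary~\ref{c:rates}(ii), which concerns the Goldstein subdifferential of $F$ itself, can be reached at the same cost with no condition on the distribution of the loss.

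\end{document}
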